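# How Far Data Ordering Can Repair Heavy Ball with Momentum Near 1 on Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract**

With independent minibatches, the error of the stochastic heavy ball method grows without bound as the momentum $\beta$ tends to 1. We determine how much of this error can be removed by choosing the order of the data. We consider finite sums of quadratics with a common Hessian whose spectrum lies in $[\nu,L]$, in unrestricted dimension, with constant learning rate $\gamma$ and constant momentum. Let $\kappa=L/\nu$, let $\sigma^2$ be the gradient variance and $b$ the batch size, and let an epoch have $N$ steps. When $\gamma L\to0$, $\kappa\to\infty$ and $1-\beta=o(\sqrt{\gamma L})$, the smallest worst-case long-run loss over all sampling rules is

$$\frac{\gamma\sigma^2}{4b}\cdot\frac{(1-P/N)_++o(1)}{1-\beta+\pi\sqrt{\gamma\nu/\kappa}},$$

where $P\sim2\pi/\sqrt{\gamma L}$ is the shortest oscillation period of the method. The lower bound holds for every sequence of batches, even one chosen with full knowledge of the problem. A sampler that never looks at the data attains it. We also bound the loss at a single prescribed iteration. When $N/P$, $\kappa$, $\sqrt{\gamma L}/(1-\beta)$ and the horizon are large enough, its optimal order is $\gamma\sigma^2/(b(1-\beta+\sqrt{\gamma\nu}))$, up to at most a factor $\log\kappa$.

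## 1 Introduction

Learning from a dataset $S$ of $n$ examples usually means solving the empirical risk minimization problem

$$\min_{\mathbf w\in\mathbb R^d}R_S(\mathbf w):=\frac1n\sum_{i=1}^nR_i(\mathbf w),$$

where $R_i$ is the loss on the $i$th example. The stochastic heavy ball method (SHB) adds the momentum of [Polyak, 1964] to stochastic gradient descent (SGD). From $\mathbf w^0=\mathbf w^1$, it computes

$$\mathbf w^{k+1}=\mathbf w^k-\gamma\mathbf g^k+\beta(\mathbf w^k-\mathbf w^{k-1}),\qquad k\ge1,\tag{1}$$

where $\mathbf g^k$ is the gradient on a batch of $b$ examples, $\gamma>0$ and $0\le\beta<1$.

[Deng *et al.*, 2024] studied why SHB deteriorates as $\beta\to1$. On strongly convex quadratics with $1-\beta=\Theta(\gamma^\tau)$ and $1\le\tau\le2$, they obtained a lower bound of order $\gamma^{2-\tau}$ on the error of two consecutive iterates, and they proposed lowering $\beta$ after a warmup. Their assumptions fix the mean and covariance of the noise, and their derivation also uses independence across iterations. That independence is a choice made by the data loader. This raises the question of how much of the inefficiency remains when the loader is designed as well as possible.

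### 1.1 Motivating Examples: Three Standard Samplers

Call the worst-case long-run excess loss of a sampler its *floor*, and write $N=n/b$. The following facts hold in the model of Section 2. They are known in essence (see Section 1.3), and Appendix A.1 derives them.

- **Independent batches** have a floor of order $\gamma\sigma^2/(b(1-\beta))$. This is $\Theta(\gamma^{1-\tau})$ when $1-\beta=\Theta(\gamma^\tau)$. We therefore read the two-sided estimate in Theorem 2 of [Deng *et al.*, 2024] as a lower bound only.
- **Random reshuffling** has a floor of order $\gamma^2L\sigma^2/(b(1-\beta))$, with constants depending on $N$. It also diverges as $\beta\to1$.
- **Shuffling once** has a floor of at least $\gamma\sigma^2/(2n(1-\beta)^2)$ whenever a harmonic of the epoch lies among the oscillation frequencies of the method.

The three rules depend on $\gamma$ and $\beta$ in different ways, so no one of them reveals what is unavoidable.

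### 1.2 Contributions

We optimize over all sampling rules, for quadratics with a common Hessian and constant $\gamma$ and $\beta$. Let $P$ be the shortest oscillation period of (1).

- When $1-\beta$ is small compared with $\sqrt{\gamma L}$, we construct one problem on which every sequence of batches obeys an explicit lower bound on the long-run loss. The bound is positive as soon as $N>P$. See Section 3.1.
- We show that this bound, including its constant, is exact when $\gamma L\to0$, $\kappa\to\infty$ and $1-\beta=o(\sqrt{\gamma L})$. We also show that, at fixed $\kappa$ and with $N\ge2P$, the optimal floor is $\Theta(\sqrt\gamma)$ for every $\tau>1/2$. See Sections 3.2 and 4.
- For ill-conditioned problems with long epochs and weak damping, we prove a lower bound on a single iterate under every order, and we match it within a factor $\log\kappa$ for long horizons. The match is within a constant when $\beta$ is close enough to 1, and then knowing the horizon is worth a factor of order $\sqrt\kappa$. See Section 3.3.

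### 1.3 Related Work

The stationary error of momentum methods under independent noise is described in [Yuan *et al.*, 2016; Gitman *et al.*, 2019]. The closest work to ours is [Domingo-Enrich, 2022], which uses power spectral densities to study SGD and momentum under random reshuffling and single shuffling, and [Kühn and Rosenow, 2023], which computes the noise correlation and weight variance of reshuffled heavy ball. We take the spectral viewpoint from these papers. [Shaw and Whalley, 2025] reduce the error of SHB by reversing every second epoch, and [Banman *et al.*, 2022] show that correlated data can make momentum resonate. These works analyze particular samplers. For SGD without momentum, [Safran and Shamir, 2021] show that shuffling helps only after many epochs, [Lu *et al.*, 2022] choose permutations by balancing gradients, and [Rajput *et al.*, 2022; Cha *et al.*, 2023] prove lower bounds over all permutations. Our bounds include momentum, allow examples to be skipped, repeated and reweighted, and give the leading constant of the floor. Two further ideas are borrowed. Bounding exponential sums from below through the positivity of the Fejér kernel is classical [Montgomery, 1994]. The gradual transition used in Section 3.3 follows the ideas of input shaping [Singer and Seering, 1990] and of band-limited approximation to the sign function [Vaaler, 1985].

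## 2 Preliminaries

### 2.1 Notation

Vectors and matrices are bold. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell_1$ norms, $\mathbf 1$ for the all-ones vector, and $x_+=\max\{x,0\}$. The mean of a function on $[-\pi,\pi]$ is $\langle f\rangle$. The letters $c,C$ denote positive absolute constants.

Let $u(x)=1-\cos x$, so that $x^2/5\le u(x)\le x^2/2$ on $[-\pi,\pi]$. Throughout, $\gamma L\le1+\beta$. For $\lambda\in[\nu,L]$, define the frequency $\theta_\lambda\in(0,\pi/2]$ by $(1+\beta)u(\theta_\lambda)=\gamma\lambda$, and set

$$\kappa=\frac L\nu,\qquad \delta=\frac{1-\beta}{1+\beta},\qquad P=\frac{2\pi}{\theta_L}\ge4,\qquad M=\frac{2(1-\beta)}{\gamma\nu}=\frac{2\delta}{u(\theta_\nu)}.$$

Then $\theta_\lambda=\Theta(\sqrt{\gamma\lambda})$ and $\theta_\nu P=\Theta(\kappa^{-1/2})$.

For $0<\Omega\le\pi$, the triangle $T_\Omega(\omega)=(1-|\omega|/\Omega)_+$ has Fourier coefficients

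$$\phi_\Omega(t)=\frac{\Omega}{2\pi}\left(\frac{\sin(\Omega t/2)}{\Omega t/2}\right)^2\ge0,\qquad \sum_{t\in\mathbb Z}\phi_\Omega(t)=1.\tag{2}$$

### 2.2 Assumptions

**Assumption 1.** *The losses are*

$$R_i(\mathbf w)=\tfrac12(\mathbf w-\mathbf w^*)^\top\mathbf A(\mathbf w-\mathbf w^*)+\mathbf z_i^\top(\mathbf w-\mathbf w^*),$$

*where $0\prec\nu\mathbf I\preceq\mathbf A\preceq L\mathbf I$, $\sum_i\mathbf z_i=\mathbf 0$ and $\sum_i\|\mathbf z_i\|^2\le(n-1)\sigma^2$. The dimension is arbitrary.*

This is the finite-sum form of the constant-covariance model of [Deng *et al.*, 2024]. Since $\min R_S=0$, the value $R_S(\mathbf w)$ is the excess loss. Our lower bounds pass to any larger class of problems, while our upper bounds use the common Hessian.

**Assumption 2.** *$N=n/b\ge2$ is an integer, and $\mathbf g^k=\sum_ia_i^k\nabla R_i(\mathbf w^k)$, where $\mathbf a^k\in\mathbb R^n$ is a probability vector with at most $b$ nonzero entries.*

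A *sampler* is any rule for producing $(\mathbf a^k)$. It may be random, and it may depend on the iterates and on the whole problem. It is *oblivious* if it uses only $n,b,\gamma,\beta,\nu,L$ and, in Section 3.3, the horizon. In every sampler that we construct, each single batch is a uniformly random subset of size $b$. The noise therefore has mean zero and constant covariance, and only its dependence across time changes.

The floor of a sampler is

$$\sup_{\text{problems}}\ \limsup_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb E R_S(\mathbf w^{k+1}),$$

and $F^*$ is the infimum of the floor over all samplers. We average the losses here, and not the iterates.

## 3 Data Ordering Has Limited Power When β Is Close to 1

**Main Techniques.** Define $h_\lambda(0)=0$, $h_\lambda(1)=1$ and

$$h_\lambda(t+1)=(1+\beta-\gamma\lambda)h_\lambda(t)-\beta h_\lambda(t-1).$$

This impulse response decays geometrically. Hence the iterates are bounded uniformly over batch sequences, and the starting point affects none of our limits. We take $\mathbf w^0=\mathbf w^1=\mathbf w^*$ from now on. Put

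$$\mathbf v^k=\mathbf a^k-\frac{\mathbf 1}{n},\qquad Q_K(\lambda)=\frac{\lambda\gamma^2}{2}\Big\|\sum_{t=1}^Kh_\lambda(t)\mathbf v^{K+1-t}\Big\|^2.$$

The first lemma reduces both the lower and the upper bounds to $Q_K$.

**Lemma 1.** *(i) For every finitely supported probability measure $\mu$ on $[\nu,L]$, there is a problem on which $R_S(\mathbf w^{K+1})=\sigma^2\int Q_K\,d\mu$ for all $K$ and all batch sequences.*

*(ii) Suppose that an oblivious sampler is applied after an independent uniform relabeling of the examples. On every problem, $\mathbb ER_S(\mathbf w^{K+1})=\sum_j\sigma_j^2\,\mathbb EQ_K(\lambda_j)$. Here $\lambda_j$ are the eigenvalues of $\mathbf A$, and the weights depend only on the problem and satisfy $\sum_j\sigma_j^2\le\sigma^2$.*

Long-run averages of $Q_K$ are described by the kernel

$$G_\lambda(\omega)=\frac{\gamma}{2(1+\beta)}H_{\theta_\lambda}(\omega),\qquad H_\theta(\omega)=\frac{u(\theta)}{(u(\theta)-u(\omega))^2+\delta^2\sin^2\omega}.$$

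Write $\hat{\mathbf v}_K(\omega)=\sum_{k=1}^K\mathbf v^ke^{-\mathrm i\omega k}$.

**Lemma 2.** *(i) We have $G_\lambda(0)=1/(2\lambda)$, and*

$$\langle G_\lambda\rangle=W_\lambda:=\frac{1}{\nu M(1+\cos\theta_\lambda)},\qquad\langle uG_\lambda\rangle=u(\theta_\lambda)W_\lambda.$$

*(ii) For fixed parameters, $\sum_{k=1}^KQ_k(\lambda)-\langle G_\lambda\|\hat{\mathbf v}_K\|^2\rangle$ is bounded uniformly in $K$ and in the batch sequence.*

*(iii) Suppose that successive blocks of $\ell$ batches are independent and identically distributed, and that $\mathbb E\mathbf v^k$ has a period $p$ dividing $\ell$. Then*

$$\lim_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb EQ_k(\lambda)=\sum_{j=0}^{p-1}G_\lambda\Big(\frac{2\pi j}p\Big)\|\mathbf c^j\|^2+\langle G_\lambda f\rangle,\tag{3}$$

*where $\mathbf c^j=\mathbb E\hat{\mathbf v}_p(2\pi j/p)/p$ and $f=\mathbb E\|\hat{\mathbf v}_\ell-\mathbb E\hat{\mathbf v}_\ell\|^2/\ell$.*

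For $\beta$ near 1, the kernel $G_\lambda$ has a narrow peak at $\theta_\lambda$. A sampler can avoid one such peak. The next lemma spreads the curvatures so that their combined kernel dominates a triangle, whose Fourier coefficients are nonnegative.

**Lemma 3.** *Let $\eta:=(\delta/\theta_L)^{1/5}\le1/4$. There is a finitely supported probability measure $\mu$ on $[\nu,L]$ such that, for all $|\omega|\le\pi$,*

$$\int G_\lambda(\omega)\,d\mu(\lambda)\ge\frac{P\,T_{\theta_L}(\omega)}{2\nu\,(P+(1+8\eta)M)}.$$

All results below are under Assumptions 1 and 2. The proofs are in the Appendix.

### 3.1 Why No Order Removes the Floor When Epochs Are Long

**Theorem 1.** *Let $\eta=(\delta/\theta_L)^{1/5}\le1/4$. There are a problem and a finite number $B$ such that every batch sequence and every $K\ge1$ satisfy*

$$\frac1K\sum_{k=1}^KR_S(\mathbf w^{k+1})\ge\frac{\sigma^2}{2\nu b}\cdot\frac{(1-P/N)_+}{P+(1+8\eta)M}-\frac BK.$$

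The problem is fixed before the batches are chosen, and the inequality involves no expectation. It therefore covers gradient balancing, importance sampling with normalized weights, and orders computed offline.

The threshold $N=P$ has a simple meaning. An example that returns at regular intervals shorter than $P$ excites no resonance. When $N>P$, the examples cannot all return that often. A sampler must then either excite the resonances or favor part of the data, which moves the minimizer. The terms $M$ and $P$ in the denominator correspond to these two options.

### 3.2 Why the Lower Bound Cannot Be Improved

**Theorem 2.** *Suppose that $\gamma L\to0$, $\kappa\to\infty$ and $1-\beta=o(\sqrt{\gamma L})$. Then, uniformly in $n$ and $b$,*

$$F^*=\frac{\sigma^2}{2\nu b}\cdot\frac{(1-P/N)_++o(1)}{P+M}=\frac{\gamma\sigma^2}{4b}\cdot\frac{(1-P/N)_++o(1)}{1-\beta+\pi\sqrt{\gamma\nu/\kappa}}.$$

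*The value is attained by the oblivious sampler of Section 4.*

Theorem 1 of [Deng *et al.*, 2024] uses essentially the accelerated tuning $\beta=(1-\sqrt{\gamma\nu})^2$. There $M/P\to\infty$, so the best order multiplies the usual floor $\gamma\sigma^2/(4b(1-\beta))$ by $(1-P/N)_++o(1)$. If also $N/P\to\infty$, independent sampling is asymptotically optimal among all rules.

For $\beta$ still closer to 1, the optimal floor stops growing. This part does not need $\kappa\to\infty$.

**Corollary 1.** *For every $\beta\in[0,1)$, we have $F^*\le9\sigma^2/(\nu bP)$. Moreover, fix $\nu,L,\sigma,b$ and $\tau>1/2$. If $\gamma\to0$, $1-\beta=\Theta(\gamma^\tau)$ and $N\ge2P$, then $F^*=\Theta(\sqrt\gamma)$.*

For such datasets, no order has a floor as small as $\gamma^{2-\tau}$ when $1\le\tau<3/2$. When $3/2<\tau\le2$, a suitable order goes polynomially below that level.

### 3.3 Why Knowing the Horizon Helps, and by How Much

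An order may also be designed to make one particular iterate accurate. A time average does not limit such an order, so a different argument is needed.

**Theorem 3.** *Let $N\ge20P$ and $(\theta_\nu+\delta)P\le1/300$, and put*

$$V=\frac{\gamma\sigma^2}{b\,(1-\beta+\sqrt{\gamma\nu})}.$$

*(i) For every $K\ge1/(25(\theta_\nu+\delta))$, there is a problem, started at its minimizer, on which every batch sequence gives $R_S(\mathbf w^{K+1})\ge cV$.*

*(ii) There are oblivious samplers, one for each horizon $K$, such that on every problem*

$$\limsup_{K\to\infty}\mathbb ER_S(\mathbf w^{K+1})\le CV\log\kappa.$$

*The factor $\log\kappa$ can be omitted if $\delta\le\kappa^{-1/4}\theta_\nu$ or $\delta\ge\theta_\nu/3$.*

Part (i) needs neither independence nor a pair of consecutive iterates. Theorems 2 and 3 can both be read in terms of damping. The best order adds $\pi\sqrt{\gamma\nu/\kappa}$ to $1-\beta$ in the long run, and it adds about $\sqrt{\gamma\nu}$ at a prescribed iterate. Under the conditions of Theorem 3, the two optimal losses differ by a factor $\Theta(\sqrt\kappa)$ once $1-\beta\le\sqrt{\gamma\nu/\kappa}$.

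## 4 Ordered Subsampling

The proof of Theorem 1 discards the terms $\phi_{\theta_L}(k-l)(\mathbf a^k)^\top\mathbf a^l$ with $k\ne l$. Since $\phi_{\theta_L}$ vanishes at the nonzero multiples of $P$, little is lost if examples return only at roughly those lags. Algorithm 1 achieves this with short sweeps. Each sweep takes a random subset of a fixed pool and presents it in a fixed order.

**Algorithm 1** Ordered Subsampling (OS)

```
Require: sweep length p ≥ 1, pool size m with bp ≤ m ≤ n, sweeps per block q ≥ 2
  Initialization: relabel the examples uniformly at random; the pool is {1,...,m}
  for each block
      step 1: place the pool on a circle in a fresh uniformly random order
      step 2: read q consecutive runs of bp examples, wrapping around the circle,
              and put the q runs in a uniformly random order
      step 3: for each run, sort it by label, cut it into p batches of size b,
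              and apply (1) to these batches in turn
  end for
```

**Lemma 4.** *Let $0<\varepsilon<1$, $p\le(1-\varepsilon)P$ and $x=bp/m$. The floor of OS is at most $\sigma^2\sup_{\lambda\in[\nu,L]}(E_1+E_2+E_3)$, where*

$$E_1=\frac1{2\lambda}\Big(\frac1m-\frac1n\Big),\qquad E_2=\frac{14p^3}{\varepsilon^2bLP^4},$$

$$E_3=\frac{W_\lambda}{b}\left[(1+\varepsilon)\min\Big\{\frac{q(1-x)}{q-1},\ \frac{17q^2\lambda}{L}+\frac1{4qx}\Big\}+\frac{600q}{\varepsilon P}\right].$$

*If $x=1$, the term $E_3$ can be omitted.*

The term $E_1$ is the cost of restricting to a pool, $E_2$ is the ripple within a sweep, and $E_3$ is the cost of skipping examples. When $M\gg P$, the optimal choice keeps all the data. When $M\ll P$ and $N>P$, it keeps about $bP$ examples and cycles through them.

## 5 Concluding Remarks

For quadratics with a common Hessian, we have found the optimal floor of weakly damped SHB over all data orders, with its leading constant in the limit of small $\gamma L$ and large $\kappa$. The answer is governed by the ratio of the epoch length to the shortest oscillation period.

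Three questions remain open. 1) What is the optimal floor when the examples have different Hessians, so that parametric resonance is possible? 2) What is the leading constant in Theorem 3, and is any factor growing with $\kappa$ needed when $\kappa^{-1/4}<\delta/\theta_\nu<1/3$? 3) What replaces Theorem 2 for Nesterov's momentum, whose damping depends on the curvature?

## Appendix: Proofs

### A.1 Proofs of Lemmas 1 and 2, and the Examples of Section 1.1

**Lemma 1.** Fix a unit eigenvector of $\mathbf A$ with eigenvalue $\lambda$. Let $\boldsymbol\zeta\in\mathbb R^n$ list the coordinates of $\mathbf z_1,\dots,\mathbf z_n$ along it. Since $\boldsymbol\zeta^\top\mathbf 1=0$, the corresponding coordinate of $\mathbf w^{K+1}-\mathbf w^*$ is

$$-\gamma\,\boldsymbol\zeta^\top\sum_{t=1}^Kh_\lambda(t)\mathbf v^{K+1-t}.$$

For (i), let $\mu$ have masses $\mu_j$ at $\lambda_j$. Take $\mathbf A=\bigoplus_j\lambda_j\mathbf I_n$ and $\mathbf z_i=\sigma\bigoplus_j\sqrt{\mu_j}(\mathbf e_i-\mathbf 1/n)$, where $\mathbf e_i$ is the $i$th basis vector. Then $\sum_i\|\mathbf z_i\|^2=(n-1)\sigma^2$, and the noise in block $j$ is $\sigma\sqrt{\mu_j}\,\mathbf v^k$. This gives the claim.

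For (ii), a uniform permutation matrix $\boldsymbol\Pi$ satisfies $\mathbb E(\mathbf y^\top\boldsymbol\Pi\boldsymbol\zeta)^2=\|\mathbf y\|^2\|\boldsymbol\zeta\|^2/(n-1)$ whenever $\mathbf y^\top\mathbf 1=0$. Sum over an eigenbasis, with $\sigma_j^2=\|\boldsymbol\zeta_j\|^2/(n-1)$. ∎

**Lemma 2.** (i) The Fourier transform of $h_\lambda$ is $\hat h_\lambda(\omega)=(e^{\mathrm i\omega}-s+\beta e^{-\mathrm i\omega})^{-1}$, where $s=(1+\beta)\cos\theta_\lambda$. Thus $G_\lambda=\lambda\gamma^2|\hat h_\lambda|^2/2$, and $G_\lambda(0)=1/(2\lambda)$. The sums $r_j=\sum_th_\lambda(t)h_\lambda(t+j)$ satisfy

$$r_0=1+sr_1-\beta r_2,\qquad r_1=sr_0-\beta r_1,\qquad r_2=sr_1-\beta r_0.$$

Hence $r_1=r_0\cos\theta_\lambda$ and $r_0=1/((1-\beta^2)\sin^2\theta_\lambda)$. By Parseval's identity, $\langle G_\lambda\rangle=\lambda\gamma^2r_0/2$ and $\langle uG_\lambda\rangle=\lambda\gamma^2(r_0-r_1)/2$, which are the stated values.

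(ii) Replace $\mathbf v^k$ by zero for $k>K$. Parseval's identity gives $\sum_{k\ge1}Q_k=\langle G_\lambda\|\hat{\mathbf v}_K\|^2\rangle$. The terms with $k\le K$ are unchanged. The others decay geometrically in $k-K$, uniformly because $\|\mathbf v^k\|\le1$.

(iii) When $\ell$ divides $K$, independence gives

$$\mathbb E\|\hat{\mathbf v}_K(\omega)\|^2=Kf(\omega)+\|\mathbb E\hat{\mathbf v}_p(\omega)\|^2\Big|\sum_{s=0}^{K/p-1}e^{-\mathrm i\omega ps}\Big|^2.$$

By Fejér's theorem, the last squared modulus times $d\omega/(2\pi K)$ converges weakly to masses $p^{-2}$ at the points $2\pi j/p$. Now apply (ii). Other values of $K$ follow because $Q_k$ is bounded. ∎

**The examples.** Each of the three samplers is invariant under relabeling. By Lemma 1, its floor is $\sigma^2$ times the supremum of (3) over $\lambda$.

Independent batches have $\mathbb E\mathbf v^k=\mathbf 0$ and $f=1/b-1/n$. Their floor is $\sigma^2(1/b-1/n)W_L$.

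Random reshuffling has $\mathbb E\mathbf v^k=\mathbf 0$ and $bf(\omega)=\mathbb Eu(\omega(U-U'))$, where $U,U'$ are independent and uniform on $\{1,\dots,N\}$. This lies between $2(N-1)N^{-2}u(\omega)$ and $N^2u(\omega)$. Up to constants depending on $N$, the floor is therefore $\sigma^2u(\theta_L)W_L/b$.

Shuffling once is a relabeled cycle, with $\|\mathbf c^j\|^2=1/n$ for $j\ne0$. If $\theta_\lambda=2\pi j/N$, the terms $j$ and $N-j$ of (3) each have $H_{\theta_\lambda}\ge1/(2\delta^2)$. Together they contribute at least $\gamma/(2n(1-\beta)^2)$.

### A.2 Proof of Lemma 3

Write $T=T_{\theta_L}$. We first construct a positive measure $\tilde\mu$ on $[\theta_\nu,\theta_L]$ with $\int H_\theta(\omega)\,d\tilde\mu(\theta)\ge T(\omega)$. It suffices to check $0\le\omega\le\theta_L$.

Set $\theta_1=\max\{\theta_\nu,\eta^3\theta_L\}$, $u_1=u(\theta_1)$ and $r=\eta^4\theta_L=\delta/\eta$. Let $\tilde\mu$ consist of an atom of mass $u_1$ at $\theta_1$ and the density

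$$g(\theta)=\frac{2\delta}{\pi(1-\eta)^3}\big(T(\theta)+\eta^4\big),\qquad\theta_1\le\theta\le\theta_L.$$

*Low frequencies.* Let $\omega\le5\theta_1/4$. Then $u(\omega)\le25u_1/16$. Also $\delta\le\theta_1/16$, which gives $2\delta^2\le7u_1/16$. Since $\sin^2\omega\le2u(\omega)$,

$$(u_1-u(\omega))^2+\delta^2\sin^2\omega\le u_1^2-u(\omega)\big(2u_1-u(\omega)-2\delta^2\big)\le u_1^2.$$

The atom alone therefore contributes at least 1.

*Other frequencies.* For $\theta,\omega\in(0,\pi]$, put $s=\sin(\max\{\theta,\omega\}/2)$. We have $|u(\theta)-u(\omega)|\le2s|\theta-\omega|$ and $\sin\omega\le2s$. Concavity of the sine gives $u(\theta)\ge2s^2\min\{1,\theta/\omega\}^2$. Therefore

$$H_\theta(\omega)\ge\frac{\min\{1,\theta/\omega\}^2}{2((\theta-\omega)^2+\delta^2)}.$$

Let $5\theta_1/4<\omega\le\theta_L$. Since $r\le\eta\theta_1$, we have $\omega-r\ge\theta_1$. On $|\theta-\omega|\le r$, the kernel is at least the symmetric function $(1-\eta)^2/(2((\theta-\omega)^2+\delta^2))$. Its integral over either half of this window is

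$$\frac{(1-\eta)^2\arctan(1/\eta)}{2\delta}\ge\frac{\pi(1-\eta)^3}{4\delta}.$$

If $\omega+r\le\theta_L$, both halves lie in the support of $g$. As $g$ is affine, they contribute at least $T(\omega)+\eta^4$. Otherwise $T(\omega)\le\eta^4$, and the left half contributes at least $(T(\omega)+\eta^4)/2\ge T(\omega)$.

*Total mass.* For $\eta\le1/4$,

$$\int g\le\frac{\delta\theta_L}{\pi}\cdot\frac{1+2\eta^4}{(1-\eta)^3}\le\frac{\delta\theta_L}\pi(1+6\eta),\qquad u_1\le u(\theta_\nu)+\frac{\delta\theta_L}{\pi}\cdot\frac{\pi\eta}2.$$

Since $\delta\theta_L/\pi=u(\theta_\nu)M/P$, the mass of $\tilde\mu$ is strictly less than $u(\theta_\nu)(P+(1+8\eta)M)/P$.

The function $H$ is positive and continuous on $[\theta_\nu,\theta_L]\times[0,\pi]$. We can thus replace $g$ by a fine Riemann sum and enlarge the masses slightly, keeping both the domination and the mass bound. Normalize the measure, change variables from $\theta_\lambda$ to $\lambda$, and use $\gamma/(2(1+\beta))=u(\theta_\nu)/(2\nu)$. ∎

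### A.3 Proof of Theorem 1

The vectors $\mathbf a^k$ are nonnegative and satisfy $\|\mathbf a^k\|^2\ge1/b$. Also $(\mathbf v^k)^\top\mathbf v^l=(\mathbf a^k)^\top\mathbf a^l-1/n$ and $\phi_{\theta_L}(0)=1/P$. By (2),

$$\langle T_{\theta_L}\|\hat{\mathbf v}_K\|^2\rangle=\sum_{k,l=1}^K\phi_{\theta_L}(k-l)\Big((\mathbf a^k)^\top\mathbf a^l-\frac1n\Big)\ge K\Big(\frac1{bP}-\frac1n\Big).$$

The left side is nonnegative, so it is at least $K(1-P/N)_+/(bP)$. Take the measure of Lemma 3 and the corresponding problem of Lemma 1(i). Applying Lemma 2(ii) at its finitely many eigenvalues proves the theorem. ∎

### A.4 Proof of Lemma 4

We use Lemma 1(ii) and formula (3), with $\ell=qp$. Each run is a uniform subset of the pool of size $bp$, so $\mathbb E\mathbf v^k$ has period $p$. Each example in the pool has average weight $1/m$. It follows that $\|\mathbf c^0\|^2=1/m-1/n$ and that $\|\mathbf c^j\|^2\le1/m$ for $j\ne0$. The term $j=0$ is $E_1$.

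*The harmonics.* Let $\omega=2\pi j/p=j\theta_LP/p$, with $1\le j\le p/2$. Since $\theta_L\le(1-\varepsilon)\omega$ and $(\omega+\theta_L)/2\le3\pi/4$,

$$u(\omega)-u(\theta_\lambda)\ge2\sin\frac{\omega+\theta_L}2\sin\frac{\omega-\theta_L}2\ge2\cdot\frac{\omega}{\sqrt2\pi}\cdot\frac{\varepsilon\omega}\pi\ge\frac{\varepsilon\omega^2}7.$$

Using $\theta_L^2\ge2u(\theta_L)$, we obtain $G_\lambda(\omega)\le49(p/P)^4/(8L\varepsilon^2j^4)$. Sum over $\pm j$ and use $m\ge bp$. The total is at most $E_2$.

*The random part.* If $x=1$, every sweep is the same and $f=0$. In general, let $\xi_{i,s}$ indicate that example $i$ is in sweep $s\in\{0,\dots,q-1\}$. When it is, let $O_{i,s}\in\{0,\dots,p-1\}$ be the position of its batch. Then

$$f(\omega)=\frac1{qpb^2}\sum_{i=1}^m\operatorname{Var}Y_i,\qquad Y_i=\sum_s\xi_{i,s}e^{-\mathrm i\omega(sp+O_{i,s})}.$$

Given $\xi_{i,s}=1$, the number $Z$ of smaller labels in the run is hypergeometric, with variance at most $bp/4$, and $O_{i,s}=\lfloor Z/b\rfloor$. Put $\bar O_i=\mathbb E[Z\mid\xi_{i,s}=1]/b$, which does not depend on $s$. Then

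$$\mathbb E[(O_{i,s}-\bar O_i)^2\mid\xi_{i,s}=1]\le p/(2b)+2\le3p.$$

Define $Y_i^0$ by replacing $O_{i,s}$ with $\bar O_i$ in $Y_i$. By Cauchy–Schwarz, $\mathbb E|Y_i-Y_i^0|^2\le3xq^2p\,\omega^2$. The variance of $Y_i^0$ is the same for all $i$. Young's inequality now gives

$$bf(\omega)\le(1+\varepsilon)\frac{\operatorname{Var}Y_1^0}{qx}+\frac{6qp\,\omega^2}\varepsilon.\tag{4}$$

The variables $\xi_{1,s}$ are exchangeable. They have variance $v=x(1-x)$, so their common covariance $\chi$ is at least $-v/(q-1)$. With $\Delta=q^{-2}|\sum_se^{-\mathrm i\omega ps}|^2\in[0,1]$, expansion gives

$$\operatorname{Var}Y_1^0=(1-\Delta)\,q(v-\chi)+\Delta\operatorname{Var}\sum_s\xi_{1,s}.$$

The last sum has mean $qx$ and takes only the values $\lfloor qx\rfloor$ and $\lceil qx\rceil$. Its variance is at most $1/4$. It is also at most the binomial variance $qv$, because this two-point law has the least variance among integer laws with mean $qx$. Moreover, $q(v-\chi)\le q^2v/(q-1)$ and $1-\Delta\le q^2p^2\omega^2/12$. Hence

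$$\frac{\operatorname{Var}Y_1^0}{qx}\le\min\Big\{\frac{q(1-x)}{q-1},\ \frac{q^2p^2\omega^2}6+\frac1{4qx}\Big\}.$$

Finally, Lemma 2(i) gives $\langle\omega^2G_\lambda\rangle\le5u(\theta_\lambda)W_\lambda\le100\lambda W_\lambda/(LP^2)$. Integrating (4) against $G_\lambda$ yields $E_3$. ∎

### A.5 Proofs of Theorem 2 and Corollary 1

**Theorem 2.** The hypotheses give $P\to\infty$, $\delta P\to0$ and $P\sim2\pi/\sqrt{\gamma L}$. Thus the two formulas agree, and Theorem 1 gives the lower bound.

For the upper bound, put $F_0=1/(2\nu b(P+M))$ and fix $\varepsilon\in(0,1/4)$. Choose

$$p=\min\{N,\lfloor(1-\varepsilon)P\rfloor\},\qquad q=\lceil\varepsilon^{-3}\rceil,\qquad y=p/N.$$

The estimates below hold far enough along the limit, uniformly in $n$, $b$ and $\lambda$, and $\mathcal O(\cdot)$ hides absolute constants. If $p<N$, then $p\ge(1-2\varepsilon)P$. In all cases, $1-y\le(1-P/N)_++2\varepsilon$. Since $\nu M/L=2\delta/u(\theta_L)\le\delta P^2$, we also have

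$$\frac{E_2}{F_0}\le\frac{28}{\varepsilon^2}\Big(\frac1\kappa+\delta P\Big)\to0,\qquad\frac{W_\lambda}b=\frac{1+o(1)}{2\nu bM}.$$

It remains to choose $m$ so that the other terms total at most $(1-y+\mathcal O(\varepsilon))F_0$. Note that $E_1=(x-y)/(2\lambda bp)$.

*Case 1: $p=N$ or $M\le\varepsilon P$.* Take $m=bp$, so that $x=1$ and $E_3$ is omitted. If $p=N$, then $E_1=0$. Otherwise $E_1\le(1-y)F_0(P+M)/p$, and $(P+M)/p=1+\mathcal O(\varepsilon)$.

*Case 2: $p<N$ and $M\ge P/\varepsilon$.* Take $m=n$, so that $x=y$ and $E_1=0$. Here $W_\lambda/b\le(1+2\varepsilon)F_0$. The first entry of the minimum in $E_3$ gives the claim.

*Case 3: $p<N$ and $\varepsilon P<M<P/\varepsilon$.* Let $x_*=(p+yM)/(p+M)\in[y,1]$, so that

$$\frac{x_*-y}p=\frac{1-x_*}M=\frac{1-y}{p+M}.\tag{5}$$

Take $m=\lfloor bp/x_*\rfloor$. Then $bp\le m\le n$ and $\varepsilon/3\le x_*\le x\le x_*+1/p$. By (5),

$$E_1\le\frac\nu\lambda\big(1-y+\mathcal O(\varepsilon)\big)F_0.$$

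Also $W_\lambda/b=\mathcal O(F_0/\varepsilon)$, so the last term of $E_3$ is $o(F_0)$.

If $\lambda\ge\nu/\varepsilon$, then $E_1=\mathcal O(\varepsilon)F_0$. The first entry of the minimum and (5) give $E_3\le(1-y+\mathcal O(\varepsilon))F_0$.

If $\lambda<\nu/\varepsilon$, the second entry is at most $17q^2/(\varepsilon\kappa)+\varepsilon^2$. Since $\kappa\to\infty$, this gives $E_3=\mathcal O(\varepsilon)F_0$.

The claim holds in every case. Letting $\varepsilon\to0$ slowly enough completes the proof. ∎

**Corollary 1.** Use Lemma 4 with $\varepsilon=1/2$, $p=\min\{N,\lfloor P/2\rfloor\}$ and $m=bp$. Either $E_1=0$ or $p\ge P/3$, so $E_1\le3/(2\nu bP)$. Also $E_2\le7/(bLP)$. This proves the upper bound.

For $\tau>1/2$, we have $P=\Theta(\gamma^{-1/2})$, $M=\Theta(\gamma^{\tau-1})=o(P)$ and $\eta\to0$. Theorem 1 gives the matching lower bound. ∎

### A.6 Proof of Theorem 3

Note that $V=\Theta(\gamma\sigma^2/(b(\theta_\nu+\delta)))$. For $0<\vartheta\le\pi/2$, define $\lambda$ by $\gamma\lambda=1+\beta-2\sqrt\beta\cos\vartheta$. Then $h_\lambda(t)=\beta^{(t-1)/2}\sin(t\vartheta)/\sin\vartheta$, and

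$$u(\vartheta)\le\frac{\gamma\lambda}{1+\beta}\le u(\vartheta)+\delta^2.\tag{6}$$

Consequently,

$$Q_K(\lambda)=\frac\gamma2\cdot\frac{\gamma\lambda}{\beta\sin^2\vartheta}\,\Psi(\vartheta),\qquad \Psi(\vartheta)=\Big\|\sum_{t=1}^K\beta^{t/2}\sin(t\vartheta)\mathbf v^{K+1-t}\Big\|^2,\tag{7}$$

and the middle factor is at least 1. We will also use

$$u(\theta/2)+\delta^2\le u(\theta)\qquad\text{when }3\delta\le\theta\le\pi/2,\tag{8}$$

which follows from $u(\theta/2)\le u(\theta)/3$ and $\delta^2\le5u(\theta)/9$.

**Part (i).** Put $D=1/(50(\theta_\nu+\delta))$, so that $D\ge6P$ and $K\ge2D$.

*The problem.* By (6) and (8), each $\vartheta\in[\theta_\nu,\theta_L/2]$ gives some $\lambda\in[\nu,L]$. The function $\Psi$ is a trigonometric polynomial of degree at most $2K$. By Carathéodory's theorem, some finitely supported probability measure on this interval integrates all such polynomials as the uniform measure does. Lemma 1(i) and (7) then give one problem on which, for every batch sequence,

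$$R_S(\mathbf w^{K+1})\ge\frac{\gamma\sigma^2}{\theta_L}\int_{\theta_\nu}^{\theta_L/2}\Psi(\vartheta)\,d\vartheta.$$

*A band-pass filter.* Define the odd sequence $\mathbf y_t=\operatorname{sgn}(t)\beta^{|t|/2}\mathbf v^{K+1-|t|}$ for $1\le|t|\le K$, with $\mathbf y_t=\mathbf 0$ otherwise. Its Fourier transform has squared norm $4\Psi$. Let

$$\phi=\phi_{\theta_L/2},\qquad\psi=2\phi_{2\theta_\nu}-\phi_{\theta_\nu},\qquad\mathbf l=\phi*\psi*\mathbf y,\qquad\mathbf d=\phi*\mathbf y-\mathbf l.$$

The transform of $\psi$ takes values in $[0,1]$ and equals 1 on $[-\theta_\nu,\theta_\nu]$. The filter taking $\mathbf y$ to $\mathbf d$ is therefore bounded by 1 and supported on $\theta_\nu\le|\omega|\le\theta_L/2$. By Parseval's identity,

$$R_S(\mathbf w^{K+1})\ge\frac{\gamma\sigma^2P}8\sum_t\|\mathbf d_t\|^2.\tag{9}$$

*The low frequencies are small near the horizon.* The $j$th side lobe of $(\sin x/x)^2$ has height at most $(j\pi)^{-2}$, so this function has total variation at most $8/3$. Hence $\phi_\Omega$ has total variation at most $\Omega/2$, and $\psi$ has total variation at most $5\theta_\nu/2$. Since $\|\mathbf y_t\|_1\le2$, we get $\|\mathbf l_{t+1}-\mathbf l_t\|_1\le5\theta_\nu$. The sequence $\mathbf l$ is odd, so $\mathbf l_0=\mathbf 0$ and

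$$\|\mathbf l_t\|_1\le0.1\qquad(0\le t\le D).$$

*The remaining mass lies on few examples.* Let $r=\lceil2P\rceil$. The bound $\phi(s)\le2P/(\pi s)^2$ gives $\sum_{|s|>r}\phi(s)\le2/\pi^2<0.21$.

Fix an integer $t$ with $r<t\le D$. Let $I$ be the union of the supports of $\mathbf a^{K+1-s}$ over $|s-t|\le r$. These $s$ lie in $[1,2D]$, and $|I|\le b(2r+1)\le5bP\le n/4$. For each of them, $\beta^{s/2}\ge1-2D\delta\ge0.96$, and so

$$\sum_{i\in I}y_{s,i}=\beta^{s/2}(1-|I|/n)\ge0.72.$$

For every other $s$, this sum has absolute value at most 1. Therefore

$$\sum_{i\in I}d_{t,i}\ge0.79\cdot0.72-0.21-0.1>\tfrac14.$$

By Cauchy–Schwarz, $\|\mathbf d_t\|^2\ge1/(80bP)$. There are at least $D/2$ such integers $t$. By (9), $R_S(\mathbf w^{K+1})\ge\gamma\sigma^2D/(1280b)$, which proves (i).

**Part (ii).** If $\delta\ge\theta_\nu/3$, use independent batches. Their expected loss at every iteration is at most $\sigma^2W_L/b\le CV$.

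Now let $\delta<\theta_\nu/3$. Every $\lambda\in[\nu,L]$ has a real $\vartheta$, because $\cos\vartheta=\cos\theta_\lambda/\sqrt{1-\delta^2}$ and $\sin\theta_\lambda>\delta$. By (6) and (8), $\theta_\lambda/2\le\vartheta\le\theta_\lambda$. The middle factor in (7) is then at most $C$.

*The sampler.* Let $X$ be a positive integer random variable, chosen below, and put $\rho_t=\Pr(X\le t)$. Relabel the examples uniformly, and schedule $p=\lfloor P/2\rfloor$ disjoint batches cyclically. At iteration $K+1-t$, independently of all other iterations, use the scheduled batch with probability $\rho_t$ and a fresh uniform batch otherwise.

The mean of $\mathbf v^{K+1-t}$ is $\rho_t$ times a sequence of period $p$. The $p$ Fourier coefficients of that sequence are orthogonal vectors, each of squared norm at most $1/(bp)$. The variance of $\mathbf v^{K+1-t}$ is $(1-\rho_t^2)(1/b-1/n)$, so these variances sum to at most $2\mathbb EX/b$. By (7),

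$$\limsup_{K\to\infty}\mathbb EQ_K(\lambda)\le\frac{C\gamma}b\left(\mathbb EX+\frac1p\sum_{j=0}^{p-1}\Big|\sum_{t\ge1}\rho_t\beta^{t/2}\sin(t\vartheta)e^{2\pi\mathrm ijt/p}\Big|^2\right).$$

Define $\Phi(z)=\mathbb Ez^X/(1-z)$, which equals $\sum_{t\ge1}\rho_tz^t$ for $|z|<1$. For $0\le a\le1$, we have $|1-ae^{\mathrm i\omega}|\ge|\sin(\omega/2)|$. If $1\le j\le p/2$, both angles $2\pi j/p\pm\vartheta$ are at distance at least $j\theta_L$ from $2\pi\mathbb Z$. The inner sums for $j$ and $p-j$ thus have modulus at most $P/(2j)$. It follows that

$$\limsup_{K\to\infty}\mathbb EQ_K(\lambda)\le\frac{C\gamma}b\left(\mathbb EX+P+\frac{|\operatorname{Im}\Phi(\sqrt\beta e^{\mathrm i\vartheta})|^2}P\right).\tag{10}$$

Here $P\le2\pi/\theta_\nu$ and $1/P\le C\sqrt\kappa\,\theta_\nu$. Also $|1-ae^{\mathrm i\vartheta}|\ge\theta_\nu/(2\pi)$ for $0\le a\le1$.

*The general bound.* Let $X$ be a sum of $\lceil\log_2\kappa\rceil$ independent variables, each uniform on $\{1,\dots,\lceil8\pi/\theta_\nu\rceil\}$. At $z=\sqrt\beta e^{\mathrm i\vartheta}$, the generating function of each summand has modulus at most $1/2$. Hence $|\Phi(z)|\le2\pi/(\kappa\theta_\nu)$, while $\mathbb EX\le C\log\kappa/\theta_\nu$. The right side of (10) is at most $C\gamma\log\kappa/(b\theta_\nu)$.

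*Removing the logarithm.* Suppose that $\delta\le\kappa^{-1/4}\theta_\nu$. Let $J$ be the probability density on $\mathbb R$ proportional to $(\sin(\theta_\nu s/8)/(\theta_\nu s/8))^4$. Its Fourier transform vanishes outside $(-\theta_\nu/2,\theta_\nu/2)$. Put

$$\Pr(X=t)=2J(t-\tfrac12),\qquad t\ge1.$$

By Poisson summation, these probabilities sum to 1, and $\mathbb E\cos(\vartheta(X-\tfrac12))=0$ for $\theta_\nu/2\le\vartheta\le\pi$. The bound $J(s)\le C\theta_\nu\min\{1,(\theta_\nu s)^{-4}\}$ gives $\mathbb EX\le C/\theta_\nu$. Therefore

$$\operatorname{Im}\Phi(e^{\mathrm i\vartheta})=\frac{\mathbb E\cos(\vartheta(X-\frac12))}{2\sin(\vartheta/2)}=0,\qquad\big|\partial_a\Phi(ae^{\mathrm i\vartheta})\big|\le\frac C{\theta_\nu^2}\quad(0\le a\le1).$$

Since $1-\sqrt\beta\le2\delta$, we obtain

$$|\operatorname{Im}\Phi(\sqrt\beta e^{\mathrm i\vartheta})|\le\frac{C\delta}{\theta_\nu^2}\le\frac{C}{\kappa^{1/4}\theta_\nu}.$$

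The right side of (10) is now at most $C\gamma/(b\theta_\nu)$. In both cases, Lemma 1(ii) completes the proof. ∎
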